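# A SHORT PROOF OF MESH-INDEPENDENCE FOR PARABOLIC CONTROL PROBLEMS WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semismooth Newton method for linear-quadratic control of the heat equation with bilateral mixed control-state constraints is studied. Hintermüller, Kopacka and Volkwein showed that, under strict complementarity, the method locally attains any prescribed linear rate, uniformly over all sufficiently fine implicit Euler finite element discretizations. A short, self-contained proof of this theorem is given. One elementary inequality yields both the convergence of the discrete solutions and the contraction of the Newton step. Neither discretization error estimates nor bounds on inverse Newton maps are used.

**Mathematics Subject Classification.** 49K20, 49M15, 65K05.

**Keywords and phrases.** Heat equation, mesh independence, mixed control-state constraints, semismooth Newton method, strict complementarity.

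## 1. Introduction

This note concerns the optimal control of the heat equation

$$y_t-\alpha\Delta y=f+u\ \text{ in } Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_\circ\ \text{ in }\Omega, \tag{1.1}$$

on a cylinder $Q=(0,T)\times\Omega$ with lateral boundary $\Sigma$. The cost is quadratic, and the state $y$ and the control $u$ must satisfy

$$a\le y+cu\le b\quad\text{a.e. in }Q, \tag{1.2}$$

where the bounded coefficient $c$ has one sign and stays away from zero.

Such problems can be solved by the primal-dual active set strategy [1], which is a semismooth Newton method [5]. Hintermüller, Kopacka and Volkwein proved its mesh independence in [6], Theorem 4.5: if the solution is strictly complementary, then for every $\theta\in(0,1)$ the continuous iteration and all sufficiently fine discrete iterations reduce the error by the factor $\theta$ in balls of a common radius. Results of this type go back to Hintermüller and Ulbrich [8]. For elliptic problems with mixed constraints they were obtained in [4,7]. A simplified treatment of semismoothness itself is given in [13], and problems for which the iteration counts grow under refinement are analyzed in [12].

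The usual route to mesh independence has three parts: convergence of the discrete solutions, a uniform estimate of the linearization error, and a uniform bound on the inverse Newton maps. In [6] the first part rests on the error estimates of Malanowski [9] and Hackbusch [3]. An anisotropic embedding theorem and operator norm convergence of the discrete solution operators are then used to reach the framework of [4], from which the remaining argument is quoted.

We replace all three parts by Lemma 4.1, whose proof is one line. Strong convexity bounds the squared error of the control by the integrated product of two other errors, those of the multiplier and of $y+cu$. After a Newton step, this product vanishes wherever the active sets were predicted correctly. Elsewhere, one of its two factors is bounded by a smoothed version of the previous error. This gives the contraction. The same lemma, applied to the projection of the exact solution, gives the convergence of the discrete solutions.

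About the heat equation we need only energy estimates and convergence without a rate, and both are proved in Appendix A. As a result, for the optimality system of the discretized problem we can drop several assumptions of [6]: convexity of $\Omega$, additional regularity of the data, the coupling of time step and mesh size, the spectral conditions (2.9) and (3.4), and the approximation hypotheses (4.13)–(4.16) of that paper.

Several ingredients are borrowed. The use of $y+cu$ as a new variable and the scaling of the multiplier are as in [6]; see also [4,10]. The combination of Hölder's inequality with a level set estimate comes from [5,8,14]. Proposition 4.2 is an instance of the residual error bound for strongly monotone variational inequalities, see Pang [11]. Related energy arguments, comparing successive iterates, appear in [1]. Our contribution is the direct estimate of the Newton step in Proposition 4.3 and the resulting reduction of the proof to Lemma 4.1.

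Section 2 sets up the continuous and discrete problems in a common notation. Section 3 describes the algorithm, and Section 4 proves mesh independence. Appendix A treats the heat equation. Appendix B, which is not needed for Section 4, shows that under the hypotheses of [6] the proof also covers the slightly different discrete adjoint displayed there.

## 2. The optimal control problem

In this section we state the problem and derive the three properties on which the proof rests.

### 2.1. The constrained problem and its discretization

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded and open with Lipschitz boundary, and let $T,\alpha,\kappa>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and add the subscript $\Omega$ for those of $L^2(\Omega)$. Put $Y'=L^2(0,T;H^{-1}(\Omega))$. The cost is

$$J(y,u)=\frac12\int_Q\alpha_Q|y-z_Q|^2+\frac12\int_\Omega\alpha_\Omega|y(T)-z_\Omega|^2+\frac\kappa2\|u-u_d\|^2$$

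with bounded, non-negative weights $\alpha_Q,\alpha_\Omega$. We assume

$$f\in Y',\qquad y_\circ,z_\Omega\in L^2(\Omega),\qquad z_Q,u_d,a,b\in L^2(Q),\qquad a<b.$$

The coefficient $c\in L^\infty(Q)$ satisfies either $c\ge\varepsilon$ a.e. or $c\le-\varepsilon$ a.e., where $\varepsilon>0$.

We discretize as in [6]. For $h>0$ let $\tau=T/N$ be a time step with $\tau\to0$ as $h\to0$, and set $t_j=j\tau$ and $I_j=(t_{j-1},t_j)$. Let $V_h\subset H_0^1(\Omega)$ be the space of piecewise linear finite elements. Let $U_h\subset L^2(Q)$ consist of the functions that are constant on each space-time cell. The orthogonal projection $\Pi_h$ onto $U_h$ takes cell averages, so it is also a contraction in $L^3(Q)$. Of the meshes we require only that, as $h\to0$, $\Pi_h\to\mathrm{id}$ strongly in $L^2(Q)$ and $R_h\to\mathrm{id}$ strongly in $H_0^1(\Omega)$, where $R_h$ is the Ritz projection onto $V_h$.

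For data $(g,w^0)\in Y'\times L^2(\Omega)$, the implicit Euler scheme defines $w^1,\dots,w^N\in V_h$ by

$$(w^j-w^{j-1},\varphi)_\Omega+\tau\alpha(\nabla w^j,\nabla\varphi)_\Omega=\int_{I_j}\langle g(t),\varphi\rangle\,dt\qquad\text{for all }\varphi\in V_h. \tag{2.1}$$

The discrete state $y_h(u)$ is the continuous, piecewise linear interpolant in time of these values for the data $(f+u,y_{\circ,h})$. Here $y_{\circ,h}\to y_\circ$ in $L^2(\Omega)$; the $L^2$-projection is one admissible choice.

We denote by $a_h,b_h,c_h,u_{d,h}$ the images of $a,b,c,u_d$ under $\Pi_h$. In the setting of [6] these four functions lie in $U_h$ and are therefore unchanged. Note that $\varepsilon\le|c_h|\le\|c\|_{L^\infty(Q)}$.

*The index $h=0$ stands for the continuous problem.* In this case $\tau=0$, $U_h=L^2(Q)$, $\Pi_h=\mathrm{id}$, and $y_h(u)$ is the weak solution of (1.1). We usually omit the index $0$. For all $h\ge0$ the problem reads

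$$\min_{u\in U_h}\ \hat J_h(u):=J(y_h(u),u)\quad\text{s.t.}\quad a_h\le v_h(u):=\Pi_hy_h(u)+c_hu\le b_h. \tag{$\mathbf P_h$}$$

From now on $0\le h\le h_0$, where $h_0$ is chosen so that $\tau\le\varepsilon/8$ in this range. Constants $C$ are independent of $h$.

Let $H=L^2(Q)\times L^2(\Omega)$. We define linear operators on $L^2(Q)$ by

$$\mathcal T_hu=y_h(u)-y_h(0),\qquad \mathcal S_hu=\big(\mathcal T_hu,(\mathcal T_hu)(T)\big)\in H.$$

The following standard facts are proved in Appendix A.

**Lemma 2.1.** *Let $u\in L^2(Q)$ and $\xi\in H$.*

(i) *We have $\|\mathcal S_hu\|_H+\|\mathcal T_hu\|_{L^3(Q)}\le C\|u\|$ and $\|\mathcal S_h^*\xi\|_{L^3(Q)}\le C\|\xi\|_H$.*

(ii) *For almost all $t$ we have $\|(\Pi_h\mathcal T_hu)(t)\|_\Omega\le\int_0^{\min(t+\tau,T)}\|u(s)\|_\Omega\,ds$.*

(iii) *If $u_h\to u$ in $L^2(Q)$ and $\xi_h\to\xi$ in $H$ as $h\to0$, then $y_h(u_h)\to y(u)$ in $C([0,T];L^2(\Omega))$ and $\mathcal S_h^*\xi_h\to\mathcal S^*\xi$ in $L^2(Q)$.*

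### 2.2. The optimality system

The linear part of the affine map $v_h$ is $\mathcal B_h=c_h+\Pi_h\mathcal T_h:U_h\to U_h$.

**Lemma 2.2.** *The operator $\mathcal B_h$ is invertible, and $\|\mathcal B_h^{-1}\|\le C$.*

*Proof.* We use the classical weighted norm $\|u\|_\omega=\|e^{-\omega t}u\|$ with $\omega=4/\varepsilon$. Lemma 2.1(ii) and Young's convolution inequality give

$$\|\Pi_h\mathcal T_hu\|_\omega\le\Big(\int_{-\tau}^\infty e^{-\omega s}\,ds\Big)\|u\|_\omega=\frac{e^{\omega\tau}}{\omega}\|u\|_\omega\le\frac\varepsilon2\|u\|_\omega .$$

Since $|c_h|\ge\varepsilon$, the Neumann series yields the claim with $C=2e^{\omega T}/\varepsilon$. □

The gradient of $\hat J_h$ in $U_h$ is

$$\nabla\hat J_h(u)=\kappa(u-u_{d,h})+\Pi_h\mathcal S_h^*\big(\alpha_Q(y_h(u)-z_Q),\ \alpha_\Omega(y_h(u)(T)-z_\Omega)\big).$$

To every $u\in U_h$ we assign a multiplier $\lambda_h(u)\in U_h$ and an adjoint state $p_h(u)$ by

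$$\mathcal B_h^*\lambda_h(u)=-\nabla\hat J_h(u), \tag{2.2}$$

$$p_h(u)=-\mathcal S_h^*\big(\lambda_h(u)+\alpha_Q(y_h(u)-z_Q),\ \alpha_\Omega(y_h(u)(T)-z_\Omega)\big). \tag{2.3}$$

As $\mathcal B_h^*\lambda=c_h\lambda+\Pi_h\mathcal S_h^*(\lambda,0)$, equation (2.2) says that

$$\kappa(u-u_{d,h})-\Pi_hp_h(u)+c_h\lambda_h(u)=0. \tag{2.4}$$

For $h=0$, relations (2.3)–(2.4) are the dual system (2.4a)–(2.4d) of [6]. We also set

$$\mu_h(u)=\kappa^{-1}c_h^2\,\lambda_h(u),\qquad \zeta_h(u)=v_h(u)+\mu_h(u).$$

By (2.4), the term $c_hu$ cancels in this sum:

$$\zeta_h(u)=\Pi_hy_h(u)+\kappa^{-1}c_h\Pi_hp_h(u)+c_hu_{d,h}. \tag{2.5}$$

For a pair $u,\tilde u\in U_h$ we write $\delta u=u-\tilde u$, $\delta v=v_h(u)-v_h(\tilde u)$, and similarly $\delta\lambda$, $\delta\mu$, $\delta\zeta$, $\delta p$.

**Proposition 2.3.** *Every pair $u,\tilde u\in U_h$ satisfies*

$$\kappa\|\delta u\|^2\le-(\delta\lambda,\delta v), \tag{2.6}$$

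$$\|\delta v\|+\|\delta\mu\|+\|\delta\zeta\|_{L^3(Q)}\le C\|\delta u\|. \tag{2.7}$$

*If $u_h\in U_h$ and $u_h\to u$ in $L^2(Q)$ as $h\to0$, then*

$$v_h(u_h)\to v(u)\quad\text{and}\quad\zeta_h(u_h)\to\zeta(u)\quad\text{in }L^2(Q). \tag{2.8}$$

*Proof.* From $\delta v=\mathcal B_h\delta u$ and (2.2) we get

$$-(\delta\lambda,\delta v)=\big(\nabla\hat J_h(u)-\nabla\hat J_h(\tilde u),\delta u\big)\ge\kappa\|\delta u\|^2 .$$

Lemmas 2.1(i) and 2.2 bound $\delta v$, $\delta\lambda$ and $\delta\mu$ in $L^2(Q)$ by $C\|\delta u\|$. Then (2.3), (2.5) and Lemma 2.1(i) give the same bound for $\delta p$ and $\delta\zeta$ in $L^3(Q)$.

The functions $c_h$ are uniformly bounded and converge in $L^2(Q)$, so multiplication by $c_h$ converges strongly. Hence Lemma 2.1(iii) gives $v_h(u_h)\to v(u)$ and

$$\mathcal B_h^*\big(\lambda_h(u_h)-\Pi_h\lambda(u)\big)=-\nabla\hat J_h(u_h)-\mathcal B_h^*\Pi_h\lambda(u)\ \longrightarrow\ -\nabla\hat J(u)-\mathcal B^*\lambda(u)=0 .$$

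By Lemma 2.2, $\lambda_h(u_h)\to\lambda(u)$, and (2.8) follows. □

In the variable $v=v_h(u)$, problem $(\mathbf P_h)$ minimizes a strongly convex quadratic functional with gradient $-\lambda_h(u)$ over the box $\{v\in U_h:a_h\le v\le b_h\}$. It therefore has a unique solution $u_h^*$. The variational inequality characterizing $u_h^*$ is a pointwise sign condition on $\lambda_h$, or equivalently on $\mu_h$. With the pointwise projection $P_h\zeta=\max(a_h,\min(b_h,\zeta))$ it reads

$$v_h(u_h^*)=P_h\zeta_h^*,\qquad\mu_h(u_h^*)=(\mathrm{id}-P_h)\zeta_h^*,\qquad\text{where }\zeta_h^*=\zeta_h(u_h^*). \tag{2.9}$$

At each point of $Q$, both $P_h$ and $\mathrm{id}-P_h$ are non-decreasing, $1$-Lipschitz functions of a real variable.

## 3. The semismooth Newton method

In this section we recall the algorithm and its active set form. Condition (2.9) is equivalent to $F_h(u_h^*)=0$, where

$$F_h(u)=\kappa c_h^{-2}\Big(\mu_h(u)-\max\big(0,\zeta_h(u)-b_h\big)-\min\big(0,\zeta_h(u)-a_h\big)\Big).$$

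By (2.4) and (2.5), this is the expression (3.6), respectively (4.3), of [6]. A control $u\in U_h$ determines the active and inactive sets

$$A_a=\{\zeta_h(u)<a_h\},\qquad A_b=\{\zeta_h(u)>b_h\},\qquad\mathcal I=Q\setminus(A_a\cup A_b).$$

The Newton map is $G_h(u)=\kappa c_h^{-2}\big(\mu_h'-\chi_{A_a\cup A_b}\zeta_h'\big)$, where primes denote linear parts.

**Algorithm 1** (semismooth Newton method, $h\ge0$).

1. Choose $u_h^0\in U_h$.
2. For $k=0,1,\dots$, obtain $u_h^{k+1}\in U_h$ from $G_h(u_h^k)(u_h^{k+1}-u_h^k)=-F_h(u_h^k)$.

Since $\mu_h$ and $\zeta_h$ are affine, the equation for the successor $u^+$ of $u$ is

$$v_h(u^+)=a_h\ \text{ on }A_a,\qquad v_h(u^+)=b_h\ \text{ on }A_b,\qquad\mu_h(u^+)=0\ \text{ on }\mathcal I. \tag{3.1}$$

These are the optimality conditions for minimizing the strongly convex functional of Section 2.2 over all $v\in U_h$ with the prescribed values on $A_a\cup A_b$. Such $v$ form a non-empty closed affine set, since for $h>0$ the active sets are unions of cells. Hence $u^+$ exists and is unique for every $u\in U_h$.

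## 4. Mesh-independence

In this section we prove one inequality and apply it twice.

**Lemma 4.1.** *Let $u,\tilde u\in U_h$ and $0\le r\in L^2(Q)$. If*

$$-\delta v\,\delta\mu\le r\,\big(|\delta v|+|\delta\mu|\big)\quad\text{a.e. in }Q, \tag{4.1}$$

*then $\|\delta u\|\le C\|r\|$.*

*Proof.* By (2.6) and (2.7),

$$\|\delta u\|^2\le-\int_Qc_h^{-2}\,\delta v\,\delta\mu\le\varepsilon^{-2}\|r\|\big(\|\delta v\|+\|\delta\mu\|\big)\le C\|r\|\,\|\delta u\|. \qquad\square$$

The first application concerns the discrete solutions.

**Proposition 4.2.** *As $h\to0$, we have $u_h^*\to u^*$ and $\zeta_h^*\to\zeta^*$ in $L^2(Q)$.*

*Proof.* Put $\hat u=\Pi_hu^*$, $\hat\zeta=\zeta_h(\hat u)$ and $\rho_h=P_h\hat\zeta-v_h(\hat u)$. By (2.8) and (2.9), $\rho_h\to P\zeta^*-v(u^*)=0$ in $L^2(Q)$. For the pair $\hat u,u_h^*$ we have

$$\delta v+\rho_h=P_h\hat\zeta-P_h\zeta_h^*,\qquad\delta\mu-\rho_h=(\mathrm{id}-P_h)\hat\zeta-(\mathrm{id}-P_h)\zeta_h^* .$$

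Since $P_h$ and $\mathrm{id}-P_h$ are non-decreasing, $(\delta v+\rho_h)(\delta\mu-\rho_h)\ge0$. Expanding the product gives (4.1) with $r=|\rho_h|$. Thus $\|\Pi_hu^*-u_h^*\|\le C\|\rho_h\|\to0$. The second assertion follows from (2.8). □

The second application concerns the Newton step. Let $E_h(u)\subset Q$ be the set on which $u$ predicts the active sets wrongly. That is, $E_h(u)$ consists of the points where $\zeta_h(u)$ and $\zeta_h^*$ do not lie in the same one of the intervals $(-\infty,a_h)$, $[a_h,b_h]$, $(b_h,\infty)$.

**Proposition 4.3.** *There is a constant $C_1>0$, independent of $h$, such that for all $u\in U_h$*

$$\|u^+-u_h^*\|\le C_1\operatorname{meas}\big(E_h(u)\big)^{1/6}\,\|u-u_h^*\|. \tag{4.2}$$

*Proof.* Consider the pair $u^+,u_h^*$. Subtracting (2.9) from (3.1) gives

$$\begin{aligned}\delta v&=P_h\zeta_h(u)-P_h\zeta_h^*&&\text{on }A_a\cup A_b,\\ \delta\mu&=(\mathrm{id}-P_h)\zeta_h(u)-(\mathrm{id}-P_h)\zeta_h^*&&\text{on }\mathcal I.\end{aligned}$$

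On the set indicated, each right-hand side is at most $|\zeta_h(u)-\zeta_h^*|$ in modulus and vanishes outside $E_h(u)$. Therefore

$$\min\big(|\delta v|,|\delta\mu|\big)\le r:=\chi_{E_h(u)}\,|\zeta_h(u)-\zeta_h^*|\quad\text{a.e. in }Q,$$

which implies (4.1). Lemma 4.1 and Hölder's inequality yield

$$\|u^+-u_h^*\|\le C\|r\|\le C\operatorname{meas}\big(E_h(u)\big)^{1/6}\|\zeta_h(u)-\zeta_h^*\|_{L^3(Q)},$$

and (2.7) completes the proof. □

It remains to see that $E_h(u)$ is small. This is the only place where strict complementarity enters.

**Theorem 4.4.** *In the setting of Section 2.1, suppose that the continuous solution satisfies*

$$\operatorname{meas}\{\zeta^*=a\}=\operatorname{meas}\{\zeta^*=b\}=0. \tag{4.3}$$

*Then for every $\theta\in(0,1)$ there are $\delta^*>0$ and $h^*>0$ with the following property. If $0<h\le h^*$ and $\max(\|u^0-u^*\|,\|u_h^0-u_h^*\|)\le\delta^*$, then the iterates of Algorithm 1 satisfy*

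$$\|u^{k+1}-u^*\|\le\theta\,\|u^k-u^*\|,\qquad\|u_h^{k+1}-u_h^*\|\le\theta\,\|u_h^k-u_h^*\|\qquad\text{for all }k\in\mathbb N_0 .$$

*Proof.* By (4.3), $m=\min(|\zeta^*-a|,|\zeta^*-b|)$ is positive a.e. Put

$$\eta_h=|\zeta_h^*-\zeta^*|+|a_h-a|+|b_h-b|.$$

Then $\eta_0=0$, and $\|\eta_h\|\to0$ by Proposition 4.2. At a point of $E_h(u)$, one of the numbers $a_h,b_h$ lies between $\zeta_h(u)$ and $\zeta_h^*$. Hence $m\le|\zeta_h(u)-\zeta_h^*|+\eta_h$ on $E_h(u)$. For every $s>0$, Chebyshev's inequality and (2.7) give

$$\operatorname{meas}\big(E_h(u)\big)\le\operatorname{meas}\{m\le s\}+s^{-2}\big(C\|u-u_h^*\|+\|\eta_h\|\big)^2 .$$

Choose $s$ so that the first term is at most $\frac12(\theta/C_1)^6$. Then choose $\delta^*$ and $h^*\le h_0$ so that the second term has the same bound whenever $0\le h\le h^*$ and $\|u-u_h^*\|\le\delta^*$. For these $h$ and $u$, estimate (4.2) gives $\|u^+-u_h^*\|\le\theta\|u-u_h^*\|$. In particular $u^+$ stays in the ball of radius $\delta^*$, and induction on $k$ proves both assertions. □

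**Remark 4.5.** Condition (4.3) is strict complementarity: by (2.9), $\zeta^*\in\{a,b\}$ exactly where a constraint is active and the multiplier vanishes. Equivalently, the arguments of max and min in $F(u^*)$ vanish only on a null set. This is the meaning given in [6] to its assumption (4.22). The formula displayed there omits the term $\kappa c^{-1}u_d$ of these arguments, which we regard as a misprint.

**Remark 4.6.** In [6], $u_h^*$ is the solution of the discretized control problem, and $p_h$ is introduced as the solution of the adjoint of the discrete state equation. Accordingly, (2.3) uses the exact transpose, which ensures $F_h(u_h^*)=0$. The time stepping formulas displayed in [6] differ slightly from this transpose. Appendix B treats that variant.

## A. Estimates for the heat equation

We use two textbook facts about $W(0,T)=\{w\in L^2(0,T;H_0^1(\Omega)):w_t\in Y'\}$; see [2], Chapter XVIII. First, this space embeds continuously in $C([0,T];L^2(\Omega))$ and contains $C^1([0,T];H_0^1(\Omega))$ as a dense subspace. Second, $w\mapsto(w_t-\alpha\Delta w,w(0))$ is an isomorphism of $W(0,T)$ onto $Y'\times L^2(\Omega)$.

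*Proof of Lemma 2.1.* For a solution of (2.1), let $w_h$ be its piecewise linear interpolant in time, and let $\bar w=w^j$ on $I_j$.

*Stability.* Testing (2.1) with $w^j$ and summing gives

$$\max_j\|w^j\|_\Omega^2+\sum_{j=1}^N\Big(\|w^j-w^{j-1}\|_\Omega^2+\tau\|\nabla w^j\|_\Omega^2\Big)\le C\big(\|g\|_{Y'}^2+\|w^0\|_\Omega^2\big). \tag{A.1}$$

For $\varphi\in H_0^1(\Omega)$ and $d\le3$ we have

$$\|\varphi\|_{L^3(\Omega)}^3\le\|\varphi\|_\Omega\|\varphi\|_{L^4(\Omega)}^2\le C\|\varphi\|_\Omega\|\nabla\varphi\|_\Omega^2.$$

Hence (A.1) bounds $\bar w$ in $L^3(Q)$. If $w^0=0$, then $\|w_h\|_{L^3(Q)}\le\|\bar w\|_{L^3(Q)}$ by convexity. The same inequality for $\varphi$ shows $W(0,T)\hookrightarrow L^3(Q)$. This proves the first estimate of (i) for all $h\ge0$.

For $g=u\in L^2(Q)$ and $w^0=0$, the test function $w^j$ also gives

$$\|w^j\|_\Omega\le\|w^{j-1}\|_\Omega+\int_{I_j}\|u(s)\|_\Omega\,ds.$$

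So $\|w_h(t)\|_\Omega\le\int_0^{t_j}\|u(s)\|_\Omega\,ds$ for $t\in I_j$, and averaging over cells preserves this bound. This is (ii) for $h>0$. For $h=0$, it follows from Duhamel's formula, as the heat semigroup is contractive.

*Convergence.* Let $w\in W(0,T)$ solve the heat equation, and let the data of (2.1) converge to those of $w$ in $Y'\times L^2(\Omega)$. We claim that $w_h$ and $\bar w$ tend to $w$ in $L^\infty(0,T;L^2(\Omega))$.

By (A.1) and density, we may assume that $w\in C^1([0,T];H_0^1(\Omega))$ and that the data of (2.1) are exactly those of $w$. Then $e^j=R_hw(t_j)-w^j$ solves (2.1) with initial value $(R_h-\mathrm{id})w(0)$ and source

$$(R_h-\mathrm{id})w_t(t)-\alpha\Delta\big(w(t_j)-w(t)\big),\qquad t\in I_j .$$

These data tend to zero, so $\max_j\|e^j\|_\Omega\to0$ by (A.1). Since $w$ is uniformly continuous and $R_hw\to w$ uniformly on $[0,T]$, the claim follows. It contains the first assertion of (iii).

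*The adjoint.* For $g\in L^2(Q)$ and $q^N\in L^2(\Omega)$, run the scheme backwards: find $q^{N-1},\dots,q^0\in V_h$ with

$$(q^{j-1}-q^j,\varphi)_\Omega+\tau\alpha(\nabla q^{j-1},\nabla\varphi)_\Omega=\int_{I_j}(g(t),\varphi)_\Omega\,dt\qquad\text{for all }\varphi\in V_h, \tag{A.2}$$

and set $\bar q=q^{j-1}$ on $I_j$. Let $w^j$ solve (2.1) with data $(u,0)$. Test (2.1) with $q^{j-1}$ and (A.2) with $w^j$, subtract, and sum over $j$. The result is

$$(u,\bar q)=(g,\bar w)+(q^N,w^N)_\Omega. \tag{A.3}$$

Let $\psi_j$ be the hat function in time at $t_j$, and define $M_hg=\tau^{-1}\int_0^T\psi_jg\,dt$ on $I_j$. Then $(M_hg,\bar w)=(g,w_h)$. By (A.3), $\mathcal S_h^*(g,g_T)$ is therefore the function $\bar q$ for the source $M_hg$ and the terminal value $g_T$. Likewise, $\mathcal S^*(g,g_T)$ solves $-q_t-\alpha\Delta q=g$, $q|_\Sigma=0$, $q(T)=g_T$.

The Cauchy–Schwarz inequality, together with $\int_0^T\psi_j\le\tau$ and $\sum_j\psi_j\le1$, gives $\|M_hg\|\le\|g\|$. Moreover, $M_hg\to g$ in $L^2(Q)$ for $g\in C([0,T];L^2(\Omega))$, and hence for all $g\in L^2(Q)$. The assertions on $\mathcal S_h^*$ in (i) and (iii) now follow from the stability and convergence shown above, with time reversed. □

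## B. A variant of the discrete adjoint

Here we adopt the standing assumptions of [6], Section 4. In particular, $a,b,c,u_d\in U_h$, and spatial cell averages approximate $\varphi\in H^1(\Omega)$ with $L^2$-error at most $Ch\|\varphi\|_{H^1(\Omega)}$.

Formula (4.7) of [6], with its end condition placed at $t=T$, prescribes the linear part of the affine map $p_h$ as follows. Let $w_h=\mathcal T_h\delta u$. Then $\delta p$ is the piecewise linear interpolant $q_h$ of the solution of (A.2), where $q^N$ is the finite element $L^2$-projection of $-\alpha_\Omega w^N$ and

$$g=-\alpha_Qw_h-\bar\lambda,\qquad\bar\lambda=c^{-1}(\bar q-\kappa\,\delta u).$$

With this $p_h$, define $\lambda_h$ by (2.4), and define $\mu_h,\zeta_h,F_h,G_h$ as before.

**Proposition B.1.** *For this variant, let $u_h^*$ be a zero of $F_h$. Assume (4.3) and the hypotheses (4.13)–(4.16) of [6], Theorem 4.5. Then the conclusion of Theorem 4.4 holds.*

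*Proof.* The cited hypotheses state in particular that the linear part of $c^{-1}p_h+\kappa c^{-2}y_h$ is uniformly bounded from $Y'$ to $L^3(Q)$, and that the value of this map at $u_h^*$ converges in $L^3(Q)$ to $c^{-1}p(u^*)+\kappa c^{-2}y(u^*)$. By (2.5) and $\delta\mu=\delta\zeta-\delta v$, they give (2.7) and $\zeta_h^*\to\zeta^*$.

It remains to prove (2.6) with $\kappa/2$ in place of $\kappa$ for small $h$. Indeed, two solutions of (3.1) satisfy $\delta\lambda\,\delta v=0$ and then coincide, so this square linear system is uniquely solvable. The proofs of Lemma 4.1, Proposition 4.3 and Theorem 4.4 then apply with different constants.

Testing (A.2) with $q^{j-1}$ gives

$$(1-\tau/\varepsilon)\|q^{j-1}\|_\Omega\le\|q^j\|_\Omega+\int_{I_j}\|\kappa c^{-1}\delta u-\alpha_Qw_h\|_\Omega\,dt .$$

Iterating, we obtain $\|\bar q\|+\|g\|\le C\|\delta u\|$. Hence (A.1), applied to $w^j$ and to $q^j$, yields

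$$\|w_h-\bar w\|+\|\Pi_hw_h-\bar w\|+\|\Pi_hq_h-\bar q\|\le C(h+\sqrt\tau)\|\delta u\|. \tag{B.1}$$

By (A.3),

$$-(\bar\lambda,\bar w+c\,\delta u)=\kappa\|\delta u\|^2+(\alpha_Qw_h,\bar w)+(\alpha_\Omega w^N,w^N)_\Omega .$$

Since $\delta\lambda=c^{-1}(\Pi_hq_h-\kappa\,\delta u)$ and $\delta v=\Pi_hw_h+c\,\delta u$, estimate (B.1) turns this identity into

$$-(\delta\lambda,\delta v)\ge\big(\kappa-C(h+\sqrt\tau)\big)\|\delta u\|^2 .$$

For small $h$ the factor on the right is at least $\kappa/2$. □
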